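# Optimal-Size Coresets for Every Loss Function: From Existence to Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset is a weighted subset of the input that preserves the cost of every query up to a factor of $1+\varepsilon$. Coresets of optimal size are constructed one problem at a time, and a proof that they exist need not say how to find them.

We give one algorithm for all non-negative losses. Let $k$ be the least number such that every weighting of the $n$ input points has an $\varepsilon$-coreset of $k$ points. For every $\delta\in(0,1]$, the algorithm returns a $(1+\delta)\varepsilon$-coreset of $O(k/\delta^4)$ points. The hidden constant is absolute. The algorithm takes expected polynomial time, given a procedure that compares the costs of two weighted sets. Such a procedure is available for every explicit loss matrix and for least-mean-squares (LMS) problems.

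If queries can only be sampled, the same size is achieved with a guarantee for all but an arbitrarily small fraction of them. Competing with the best coreset of a single weighting is NP-hard.

## 1 Introduction and Motivation

Many learning problems have the following form. There are $n$ input points and a set $Q$ of queries. Point $i$ has a loss $f_i(q)\ge0$ on query $q$, and a weight vector $u\in\mathbb R^n_{\ge0}$ has cost
$$F_u(q)=\sum_{i=1}^n u_if_i(q).$$
In linear regression, $f_i(x)=(a_i^Tx-b_i)^2$. Clustering, graph cuts and classification losses have the same form.

A vector $y\ge0$ whose support is contained in that of $u$ is an *$\varepsilon$-coreset* of $u$ if
$$\frac{F_u(q)}{1+\varepsilon}\le F_y(q)\le(1+\varepsilon)F_u(q)\qquad\text{for every }q\in Q.\tag{1}$$
Its *size* is its number of non-zero entries. Up to a common scaling of $y$ and a change of the parameter $\varepsilon$, this is the usual $1\pm\varepsilon$ definition.

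Let $k^*(\varepsilon)$ be the least $k\ge1$ such that every $u\in\mathbb R^n_{\ge0}$ has an $\varepsilon$-coreset of size at most $k$. This number depends on the given $n$ points. Every coreset theorem for weighted inputs is an upper bound on it, whether or not its proof is constructive.

### 1.1 Related work

**Accurate coresets.** If the losses span a space of dimension $d$, Carathéodory's theorem gives a coreset of at most $d+1$ points with no error. Maalouf, Jubran and Feldman [18] compute it in $O(nd+d^4\log n)$ operations and use it to speed up LMS solvers; see also [15]. Their meta-algorithm turns a slow coreset construction into a fast one, and they propose extending it to $\varepsilon>0$. It compresses the data $O(\log n)$ times in succession, so its accuracy depends on each step being exact.

**Sensitivity sampling.** The framework of [11, 14] applies to general losses. It requires sensitivity and dimension bounds for each problem, and its output need not be of optimal size. For LMS, independent sampling loses a factor of $\log d$ against the $O(d/\varepsilon^2)$ rows of Batson, Spielman and Srivastava [3].

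**Existence theorems.** Brakensiek and Guruswami [6] determine sparsifier sizes for all $0/1$ losses, up to logarithmic factors and powers of $\varepsilon$. Reis and Rothvoss [21] prove that $O(d/\varepsilon^2)$ rows preserve the $\ell_1$ norm on a $d$-dimensional subspace. Our result takes bounds of this kind as its hypothesis.

**Discrepancy.** The closest general method halves the input repeatedly with low-discrepancy colorings [13, 20]. Colorings can be found efficiently when good ones exist for every subset, within logarithmic factors [2, 8]. Partial colorings can be found in any symmetric convex body of large Gaussian measure [9, 22]. The resulting error is a sum over up to $\log n$ halvings; see [20, Theorem 2]. A bound on $k^*$ at one value of $\varepsilon$ does not make this sum converge.

**Automatic coresets.** The methods of [17, 19] fit a coreset to losses evaluated on sample queries, without a problem-specific analysis. They do not compare its size with the optimum.

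### 1.2 Our contribution

*If small coresets exist, can they be found efficiently, with essentially the same size and error?* We show that they can, whenever the costs of two weighted sets can be compared efficiently. We provide:

(i) an algorithm that computes a $(1+\delta)\varepsilon$-coreset of size $O(k^*(\varepsilon)/\delta^4)$ in expected polynomial time; see Theorem 3. In particular, it computes an $\varepsilon$-coreset of size $O(k^*(0.99\varepsilon))$. We know of no earlier guarantee of this kind, even for an explicit loss matrix.

(ii) coresets for explicit loss matrices and LMS solvers whose size is governed by the given points, not by the worst case in their dimension; see Corollaries 7 and 8.

(iii) a version that only evaluates losses on sampled queries; see Corollary 9.

(iv) a proof that the maximum over weightings in the definition of $k^*$ cannot be dropped; see Observation 11.

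The results are theoretical, and the constants are far too large for practical use.

### 1.3 Novel approach: Move each weight once

The algorithm does not search for an optimal coreset. The analysis uses their existence only to show that dual solutions of certain convex programs cannot realize all sign patterns on many points.

**Step I:** Sample points from the weight that has not yet been handled.

**Step II:** Solve a convex program that moves as much of this weight as possible onto the sample. Apart from a small slack, its error is charged to the weight that moves. Each unit of weight moves once, so errors do not accumulate.

**Step III:** Run many copies of this process. Choose the sampling probabilities so that, averaged over the copies, the remaining weight of *every* point decays geometrically.

**Step IV:** Shrink the samples at nearly the same rate. In late rounds, independent copies have almost disjoint remainders. Their dual solutions can therefore be added, so many copies share a single bound of $k^*$. This removes a factor of $\log n$ from the size.

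**Step V:** Compress the small leftover by a rough recursive procedure.

Several ingredients are classical. Ghost samples are from [24], multiplicative reweighting is as in [7], and our use of the Sauer–Shelah lemma is in the spirit of Elton [10]. The halving in Step V maximizes a random linear function, following Eldan and Singh [9].

**Paper organization.** Section 2 gives the notation. Section 3 presents the algorithms and their guarantees, Section 4 the applications, and Section 5 open problems. The proofs are in the Appendix.

## 2 Notation and Preliminaries

Inequalities and absolute values are entrywise for vectors and pointwise for functions on $Q$. We write $x_+=\max\{x,0\}$ and extend $F_z$ linearly to all $z\in\mathbb R^n$.

Fix $\varepsilon\in(0,1]$ and put $\gamma=\varepsilon/(2+\varepsilon)\le1/3$. Define
$$\mathcal N(v)=\{z\in\mathbb R^n:\ |F_z|\le\gamma F_v\}.$$
Condition (1) is equivalent to $u-y\in\mathcal N(u+y)$. If $z\in\mathcal N(v)$ and $z'\in\mathcal N(v')$, then $z+z'\in\mathcal N(v+v')$.

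To *normalize* $u$, delete the points of weight zero and replace $f_i$ by $u_if_i$. This turns $u$ into the all-ones vector $\mathbf 1$ and does not increase $k^*$. A procedure that normalizes its input scales its output back.

**Definition 1 (Checker).** A *checker* gets a rational vector $z$. In polynomial time, it either confirms that $F_z\ge0$, or returns the rational loss vector $f(q)=(f_1(q),\dots,f_n(q))$ of a query with $F_z(q)<0$.

Two calls to a checker verify (1).

**Definition 2 (Test).** A *test* is a pair $(\phi,\psi)\in\mathbb R^n\times\mathbb R^n_{\ge0}$ in the closed convex cone generated by the pairs $(\pm f(q),\gamma f(q))$, $q\in Q$.

A sum of tests is a test. Every test satisfies
$$|\langle\phi,z\rangle|\le\langle\psi,v\rangle\qquad\text{for all }z\in\mathcal N(v).\tag{2}$$

We use Lagrange duality [16, Section 8.6] in the following form. Maximize a bounded linear function $g(x)$ over a convex set $X$, subject to $z(x)\in\mathcal N(v(x))$, where $z$ and $v$ are affine. Suppose that some $x\in X$ has $z(x)=0$ and $v(x)>0$. This is Slater's condition, because $|z|\le\gamma v$ implies $z\in\mathcal N(v)$. Hence there is a test for which the optimum equals
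$$\sup_{x\in X}\ \big[g(x)-\langle\phi,z(x)\rangle+\langle\psi,v(x)\rangle\big].\tag{3}$$

## 3 Optimal-Size Coresets

**Theorem 3 (Optimal-size coreset).** *Let $f_1,\dots,f_n$ be non-negative losses, let $u\ge0$ and $\varepsilon,\delta\in(0,1]$ be rational, and let $k\ge k^*(\varepsilon)$ be an integer. Algorithm 1 returns a $(1+\delta)\varepsilon$-coreset of $u$ of size $O(k/\delta^4)$, where the hidden constant is absolute. Given a checker, its expected running time is polynomial in the input length and $1/\delta$.*

*Proof.* See Appendix E. ∎

> **Algorithm 1:** Optimal-Coreset$(u,k,\delta)$
>
> 1. $(y,u'):=$ Peel$(u,k,10^{-6}\delta)$.
> 2. If $\gamma>10^{-5}$, return $y$.
> 3. Return $y+{}$Rough$(u',\lceil\log_2n\rceil)$.
>
> **Procedure** Rough$(v,J)$
>
> 1. If $J=0$, return $v$.
> 2. $(y,v'):=$ Peel$(v,k,1/4)$.
> 3. Return Halve$\big(y+{}$Rough$(v',J-1),\,k\big)$.

**Choosing $k$.** The value $k^*(\varepsilon)$ need not be known. Whenever the algorithm stops, its error and size guarantees hold, for any $k\ge1$. The assumption $k\ge k^*(\varepsilon)$ only ensures that each random trial succeeds with probability at least $1/2$. We can therefore try $k=1,2,4,\dots$, abandoning a value after polynomially many consecutive failures. With high probability this stops at some $k\le2k^*(\varepsilon)$.

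### 3.1 Absorbing weight into a sample

Let $r\in[0,1]^n$ be the remaining weight, $S\subseteq[n]$ a sample, $p$ a positive probability vector, and $\theta\in(0,1]$. The convex program Absorb$(r,S,p,\theta)$ is
$$\begin{aligned}\text{maximize}\quad&\langle p,a\rangle\\ \text{subject to}\quad&0\le a\le r,\qquad \hat y\ge0,\qquad\operatorname{supp}\hat y\subseteq S,\qquad|\hat h|\le\theta\mathbf 1,\\&a-\hat y-\hat h\in\mathcal N\big(a+(1+\theta)\hat y+\theta\mathbf 1\big).\end{aligned}\tag{4}$$
It replaces the weight $a$ by a vector $\hat y$ on the sample and a small correction $\hat h$.

**Lemma 4 (Absorption).** *Let $k\ge k^*(\varepsilon)$ and $K=10^6k/\theta^4$. Let $r\in[0,1]^n$ be a random vector with finitely many values and $\mathbb Er\le\beta\mathbf 1$, where $\beta>0$. Given $r$, put each $i$ in $S$ independently with probability $\min\{1,Kp_ir_i\}$. Then $\mathbb E|S|\le K\beta$, and the optimum $V$ of (4) satisfies*
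$$\mathbb E\big[\langle p,r\rangle-V\big]\le\Big(1-\frac1{4000}\Big)\beta .$$

*Proof.* See Appendix B. ∎

The bound on the sample size is proportional to $\beta$. The lemma applies even when this bound is far below $k$.

### 3.2 Peeling

> **Algorithm 2:** Peel$(u,k,\delta)$
>
> *Parameters.* Let $c=1/8000$, $\beta_t=(1-c/4)^t$, $\theta_t=\delta/(4(t+1)^2)$ and $K_t=10^6k/\theta_t^4$. Let $T$ be the least integer with $\beta_T\le\delta/(10n)$, and let $N=\lceil160\,n\ln(10Tn)/(c^2\delta)\rceil$.
>
> 1. Normalize $u$. Let $\Pi_0$ be a list of $N$ copies of the state $(y,r,h)=(0,\mathbf 1,0)$.
> 2. For $t=0,\dots,T-1$:
>    - Set $\omega:=\mathbf 1$ and let $\Pi_{t+1}$ be empty.
>    - Repeat $N$ times:
>      - Pick $(y,r,h)$ uniformly from $\Pi_t$, and set $p:=\omega/\|\omega\|_1$.
>      - Draw $S$ as in Lemma 4, with $K=K_t$.
>      - Find a feasible $(\hat y,a,\hat h)$ for Absorb$(r,S,p,\theta_t)$ whose value is within $c\beta_t$ of the optimum.
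>      - Append $(y+\hat y,\ r-a,\ h+\hat h)$ to $\Pi_{t+1}$.
>      - Multiply each $\omega_i$ by $1+\frac c2(r_i-a_i)$.
>    - If the mean of $r$ over $\Pi_{t+1}$ has an entry above $\beta_{t+1}$, restart.
> 3. Among the states of $\Pi_T$ with $\|r\|_1\le\delta/2$, choose one whose $y$ has least size. If this size exceeds $10\sum_{t<T}K_t\beta_t$, restart.
> 4. Return $\big((1-\delta)y,\ \ \delta\mathbf 1+(1-\delta)(r+h)\big)$.

**Lemma 5 (Peeling).** *Let $0<\delta\le1/4$. Algorithm 2 returns $(y,u')$ such that $y\ge0$ is supported on $O(k/\delta^4)$ points of $\operatorname{supp}u$, and*
$$0\le u'\le2\delta u,\qquad u-y-u'\in\mathcal N\big((1+\delta)(u+y)\big).$$
*If $k\ge k^*(\varepsilon)$, each attempt succeeds with probability at least $1/2$.*

*Proof.* See Appendix C. ∎

### 3.3 Halving

> **Algorithm 3:** Halve$(v,k)$
>
> Repeat the following 139 times, stopping early if the size $m$ of $v$ is below $20k$. Then return $v$.
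>
> 1. Normalize $v$, and draw $\xi\in\{\pm1\}^m$ uniformly.
> 2. Maximize $\sum_ix_i$, to within $\gamma/2$, over $x\in[0,1]^m$ subject to $(\xi_ix_i)_i\in\mathcal N(31\cdot\mathbf 1)$.
> 3. Let $E=\{i:x_i\ge1-\gamma\}$. If $|E|\le m/100$, go back to Step 1.
> 4. Set $x_i:=1$ for $i\in E$. Replace $v$ by the sparser of $(1+\xi_ix_i)_i$ and $(1-\xi_ix_i)_i$.

**Lemma 6 (Halving).** *Let $\gamma\le10^{-5}$, and let $v\ge0$ have size $m$. Algorithm 3 returns $v'\ge0$, supported on at most $\max\{20k,m/2\}$ points of $\operatorname{supp}v$, such that $v'-v\in\mathcal N(5000v)$. If $k\ge k^*(\varepsilon)$, each draw of $\xi$ passes Step 3 with probability at least $1/2$.*

*Proof.* See Appendix D. ∎

## 4 From Optimal Coresets to LMS Solvers and Other Losses

The proofs for this section are in Appendix F. Put $\varepsilon'=(1+\delta)\varepsilon$.

**Corollary 7 (Loss matrices).** *Given a non-negative rational $n\times d$ loss matrix and weights $u$, an $\varepsilon'$-coreset of size $O(k^*(\varepsilon)/\delta^4)$ can be computed in polynomial time, with high probability. It suffices to perform $O(nd+d^4\log n)$ arithmetic operations and then apply Theorem 3 to $d+1$ points.*

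For LMS, let the points be the rows $a'_i$ of $(A\mid b)$, with losses $\langle a'_i,q\rangle^2$ for $q\in\mathbb R^{d+1}$. Then (1) says that two Gram matrices agree up to a factor of $1+\varepsilon$ in the semidefinite order.

**Corollary 8 (LMS).** *Given rational $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, one can compute in polynomial time, with high probability, a vector $y\ge0$ of size $O(k^*(\varepsilon)/\delta^4)$ such that for every $x\in\mathbb R^d$,*
$$\frac{\|Ax-b\|_2^2}{1+\varepsilon'}\le\sum_iy_i(a_i^Tx-b_i)^2\le(1+\varepsilon')\|Ax-b\|_2^2 .$$

Here $k^*(\varepsilon)=O(\min\{d^2,d/\varepsilon^2\})$ by [3, 18], and it may be smaller for the given rows. The inequalities survive the addition of a non-negative regularizer. The same $y$ therefore serves Ridge, Lasso and Elastic-Net for all parameter values.

For losses computable in polynomial time on queries of polynomial length, checking is an NP search problem. Theorem 3 then runs in expected polynomial time with an NP oracle. No oracle is needed if a small fraction of the queries may fail.

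**Corollary 9 (Sampled queries).** *Suppose that we can sample queries from a distribution $\mathcal D$ and evaluate their rational losses in polynomial time. For $\zeta\in(0,1)$, in time polynomial in the input length, $1/\delta$ and $1/\zeta$, one can compute a vector $y$ with the following property. With high probability, it has size $O(k^*(\varepsilon)/\delta^4)$ and satisfies (1), with error $\varepsilon'$, outside a set of queries of $\mathcal D$-measure at most $\zeta$.*

Some coreset bounds hold only for unweighted data and grow with its size. These can also be used.

**Observation 10 (Multisets suffice).** *Let $\varepsilon\le1/2$ and $\delta\le1/10$, and suppose that some query has loss $1$ on all points. Suppose that every multiset of at most $4n/(\delta\varepsilon)^2$ input points has an $\varepsilon$-coreset of size at most $k$. Given a checker, a $(1+O(\delta))\varepsilon$-coreset of $\mathbf 1$ of size $O(k/\delta^4)$ can be computed in expected polynomial time.*

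**Observation 11 (One weighting does not suffice).** *For all constants $C\ge1$ and $\varepsilon\ge0$, the following task is NP-hard. Given a loss matrix, an integer $k$, and weights $u$ that have a $0$-coreset of size $k$, find an $\varepsilon$-coreset of $u$ of size at most $Ck$.*

## 5 Conclusion and Future Work

Given a checker, every existence theorem for coresets of weighted inputs yields a polynomial-time construction. For fixed $\delta$, the size grows by a constant factor and the error by a factor of $1+\delta$.

We leave open: (a) whether the result holds with $\delta=0$, (b) whether the algorithm can be made deterministic for explicit loss matrices, and (c) whether a simpler version is competitive in practice.

## Appendix A. Sign Patterns of Tests

**Lemma 12.** *Let $m\ge20$, and let $\mathcal A$ contain at least half of $\{\pm1\}^m$. Suppose that each $\xi\in\mathcal A$ is assigned a set $E_\xi\subseteq[m]$ of size at most $m/100$. Then there is $I\subseteq[m]$ with $|I|\ge m/4$ such that every sign pattern on $I$ is the restriction of some $\xi\in\mathcal A$ with $E_\xi\cap I=\emptyset$.*

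*Proof.* For $\alpha\le1/2$, at most $2^{H(\alpha)m}$ subsets of $[m]$ have size at most $\alpha m$, where $H$ is the binary entropy. Since $H(0.01)<0.081$, at least $2^{0.919m-1}$ members of $\mathcal A$ share the same set $E$. They have at least $2^{0.909m-1}$ distinct restrictions to $[m]\setminus E$.

Since $H(1/4)<0.812$, this exceeds the number of sets of size below $m/4$. By the Sauer–Shelah lemma [23], these restrictions realize all patterns on a set of size at least $m/4$. ∎

Fix $M\ge2$ and positive numbers $w_i$. We say that a test *lifts* point $i$ if
$$w_i(\phi_i-\psi_i)\ge1\quad\text{and}\quad w_i(\phi_i+\psi_i)\le M.$$
It *sinks* $i$ if
$$w_i\big(\phi_i+(1+1/M)\psi_i\big)\le\frac1{2M}.$$
A test cannot both lift and sink the same point.

**Lemma 13.** *Let $k\ge k^*(\varepsilon)$ and $I\subseteq[n]$. Suppose that for every $A\subseteq I$, some test lifts all points of $A$ and sinks all points of $I\setminus A$. Then $|I|\le5M^2k$.*

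*Proof.* Restrict to $I$ and normalize $w$. Let $y$ be an $\varepsilon$-coreset of $\mathbf 1$ with support $C$, where $|C|\le k$. For a test, write $\ell=\phi-\psi$ and $b=\phi+\psi$. Applying (2) to $\mathbf 1-y\in\mathcal N(\mathbf 1+y)$ gives
$$\langle y,\ell\rangle\le\langle\mathbf 1,b\rangle\qquad\text{and}\qquad0\le\sum_{i\in I}(y_ib_i-\ell_i).$$
The first inequality, for a test that lifts all of $I$, shows that $\|y\|_1\le M|I|$.

Let $B=\{i:y_i\ge2M+1\}$. Take a test that sinks $B$ and lifts $I\setminus B$, and bound the terms of the second inequality.

- For $i\in B$, we have $y_ib_i-\ell_i=(y_i-1)b_i+2\psi_i\le(y_i-1)(b_i+\psi_i/M)\le y_i/(2M)$. These terms sum to at most $|I|/2$.
- For $i\in C\setminus B$, the term is at most $(2M+1)M-1$.
- For $i\notin C$, the term is at most $-1$.

Therefore $0\le|I|/2+k(2M^2+M-1)-(|I|-k)$. This gives $|I|\le(4M^2+2M)k\le5M^2k$. ∎

## Appendix B. Absorption

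*Proof of Lemma 4.* Clearly $\mathbb E|S|\le K\langle p,\mathbb Er\rangle\le K\beta$. Since $V\ge0$, the second claim holds if $\langle p,\mathbb Er\rangle\le\beta/2$. It also holds if $\mathbb EV\ge\beta/4000$. Assume that neither is the case. We construct a set that contradicts Lemma 13.

**The dual.** Apply (3) to program (4), whose zero solution satisfies Slater's condition. For each $(r,S)$ we obtain a test such that
$$\phi_i+(1+\theta)\psi_i\le0\qquad(i\in S),\tag{5}$$
$$V=\sum_ir_i(p_i-\phi_i+\psi_i)_++\theta\sum_ip_i\mu_i,\qquad\text{where }\mu_i=\frac{|\phi_i|+\psi_i}{p_i}.\tag{6}$$
Here (5) holds because the supremum over $\hat y$ is finite, and (6) evaluates the supremum over $a$ and $\hat h$.

**Independent runs.** Put $\tau=\theta/128$ and $R=\lceil\theta\tau/\beta\rceil$. Take $R$ independent copies $(r^j,S^j)$ of $(r,S)$, called runs. Denote their optima and dual solutions by $V^j,\phi^j,\psi^j,\mu^j$.

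In run $j$, place a Poisson number of *tokens*, with mean $2Kp_ir^j_i$, at each point $i$. Label each token *sample* or *ghost* by a fair coin. Given $r^j$, the two counts at $i$ are independent Poisson variables with mean $Kp_ir_i^j$. Since $1-e^{-x}\le\min\{1,x\}$, we can couple the variables within each run so that all its sample tokens lie in $S^j$, while its ghosts are independent of $S^j$ given $r^j$.

Let $m$ be the total number of tokens, and put $m_0=RK\beta$. Then
$$\mathbb Em=2RK\langle p,\mathbb Er\rangle\ge m_0,\qquad m_0\ge\theta\tau K>7800k/\theta^2 .$$

**Exceptional tokens.** Call a token of run $j$ at point $i$ *exceptional* if one of the following holds:

(a) $\sum_{j'\ne j}\mu_i^{j'}>\tau$;

(b) it is a ghost and $\phi^j_i-\psi^j_i<p_i/2$;

(c) it is a ghost and $\mu^j_i>1/\theta$.

Run $j$ has at most $2Kp_i\beta$ tokens at $i$ in expectation, and is independent of the other runs. By Markov's inequality and (6), its expected number of tokens of kind (a) is at most
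$$2K\beta\cdot\frac{(R-1)\,\mathbb EV}{\theta\tau}\le2K\,\mathbb EV.$$
Given $(r^j,S^j)$, the first sum in (6) bounds the expected number of kind (b) by $2KV^j$. Since $r^j\le\mathbf 1$, the second sum bounds the expected number of kind (c) by $KV^j$. Hence the total number $X$ of exceptional tokens satisfies
$$\mathbb EX\le5RK\,\mathbb EV\le m_0/800.$$

**Adding the tests.** Let $(\phi,\psi)=\sum_j(\phi^j,\psi^j)$, and set $w_i=4/p_i$ and $M=8/\theta$. If a non-exceptional ghost lies at $i$, then
$$w_i(\phi_i-\psi_i)\ge4\big(\tfrac12-\tau\big)\ge1,\qquad w_i(\phi_i+\psi_i)\le4\big(\tfrac1\theta+\tau\big)\le M.$$
So $i$ is lifted.

If a non-exceptional sample token lies at $i$, its own run contributes at most $0$ to $w_i(\phi_i+(1+1/M)\psi_i)$, by (5). The other runs contribute at most $8\tau=1/(2M)$. So $i$ is sunk.

**Conclusion.** We have $\mathbb E[m-m_0/2-200X]\ge m_0/4>0$. Condition on the vectors $r^j$ and on the numbers of tokens of each run at each point, but not on their labels. Some such conditioning gives $m>m_0/2$ and a conditional expectation of $X$ below $m/200$.

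The labels are still uniform in $\{\pm1\}^m$. By Markov's inequality, at least half of the labelings admit a test that lifts the points of the ghosts and sinks the points of the sample tokens, with at most $m/100$ exceptional tokens.

Lemma 12 gives at least $m/4$ tokens on which tests realize every pattern of lifting and sinking. These tokens lie at distinct points, because no point is both lifted and sunk. Their number exceeds
$$m_0/8>900k/\theta^2>5M^2k,$$
contradicting Lemma 13. ∎

## Appendix C. Peeling

*Proof of Lemma 5.* **Error and size.** Let $(y,r,h)$ be the state chosen in Step 3. Sum the last constraint of (4) along its ancestors. The vectors $a$ sum to $\mathbf 1-r$, and $\sum_t\theta_t\le\delta/2$. Thus $|h|\le(\delta/2)\mathbf 1$ and
$$\mathbf 1-y-(r+h)\in\mathcal N\big((1+\delta)(\mathbf 1+y)\big).$$
Multiplying by $1-\delta$ gives the required relation for the returned pair. The entries of $r+h$ lie in $[-\delta/2,\delta]$, so those of $u'$ lie in $[0,2\delta]$. The size is at most
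$$10\sum_{t<T}K_t\beta_t\le O(k/\delta^4)\sum_{t\ge0}(t+1)^4(1-c/4)^t=O(k/\delta^4).$$

**Restarts in Step 2.** Suppose that the mean of $r$ over $\Pi_t$ is at most $\beta_t\mathbf 1$, as it is for $t=0$. One repetition multiplies $\|\omega\|_1$ by $1+\frac c2\langle p,r-a\rangle$. Given the earlier repetitions, $p$ is fixed and $r$ comes from a uniform member of $\Pi_t$. Lemma 4 and the accuracy $c\beta_t$ give
$$\mathbb E\langle p,r-a\rangle\le(1-c)\beta_t.$$
By Markov's inequality, with probability at least $1-1/(10T)$ the final $\omega$ satisfies
$$\ln\|\omega\|_1\le\ln(10Tn)+\tfrac c2(1-c)\beta_tN.$$

Let $\bar r$ be the mean of $r$ over $\Pi_{t+1}$. Since $\ln(1+x)\ge x-x^2$ for $x\ge0$, we have $\ln\omega_i\ge\frac c2(1-\frac c2)N\bar r_i$. Hence
$$\bar r_i\le\Big(1-\frac c2\Big)\beta_t+\frac{4\ln(10Tn)}{cN}\le\beta_{t+1},$$
where the last inequality uses $\beta_t>\delta/(10n)$. Over all $T$ rounds, Step 2 causes a restart with probability at most $1/10$.

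**Restarts in Step 3.** Let $s_t$ be the mean size of $y$ over $\Pi_t$, or $0$ if the attempt ends before $\Pi_t$ is built. Parents are chosen uniformly, so $\mathbb Es_{t+1}\le\mathbb Es_t+K_t\beta_t$.

If Step 3 is reached, the mean of $\|r\|_1$ over $\Pi_T$ is at most $\delta/10$. At least four fifths of the states are therefore eligible, and the chosen one has size at most $\frac54s_T$. By Markov's inequality, Step 3 causes a restart with probability at most $1/8$. ∎

## Appendix D. Halving

*Proof of Lemma 6.* **Error and size.** The rounding in Step 4 changes each $x_i$ by at most $\gamma$. One repetition thus multiplies the cost of each query by a factor in $[1-32\gamma,1+32\gamma]$. It also deletes at least $|E|/2>m/200$ points. The claims follow from $(199/200)^{139}<1/2$ and $(1+32\gamma)^{139}\le1+5000\gamma$.

**Success probability.** By (3), each $\xi$ has a test such that the optimum in Step 2 equals
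$$\sum_i(1-\xi_i\phi_i)_++31\|\psi\|_1 .$$
The optimum is at most $m$, so $\|\psi\|_1\le m/31$. By (2), the computed $x$ satisfies
$$\sum_ix_i\le\sum_ix_i(1-\xi_i\phi_i)_++31\|\psi\|_1.$$
Subtracting gives $\sum_i(1-x_i)(1-\xi_i\phi_i)_+\le\gamma/2$. Hence $\xi_i\phi_i\ge1/2$ for every $i\notin E$.

Suppose that $|E|\le m/100$ for at least half of the vectors $\xi$. Let $I$ be the set from Lemma 12, and let $y$ be an $\varepsilon$-coreset of the indicator vector $\mathbf 1_I$, of size at most $k$. Put $z=\mathbf 1_I-y$. Then $\|z\|_1\ge m/4-k\ge m/5$. Also $z\in\mathcal N(3\cdot\mathbf 1)$, because $F_y\le2F_{\mathbf 1_I}$.

Choose $\xi$ that agrees with the signs of $z$ and whose set $E$ misses $I$. Its test satisfies
$$\frac m{10}\le\frac{\|z\|_1}2\le\langle\phi,z\rangle\le3\|\psi\|_1\le\frac{3m}{31},$$
a contradiction. ∎

## Appendix E. Optimal-Size Coresets

*Proof of Theorem 3.* All returned vectors are non-negative and supported in $\operatorname{supp}u$.

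**The rough coreset.** Suppose that $\gamma\le10^{-5}$. We show by induction on $J$ that the output $g$ of Rough$(v,J)$ satisfies $g-v\in\mathcal N(20000v)$. This is trivial for $J=0$.

For $J>0$, Lemma 5 gives $v'\le v/2$ and $F_y\le F_v+\frac54\gamma(F_v+F_y)$. Hence $F_y\le1.1F_v$ and $v-y-v'\in\mathcal N(3v)$. If $g'$ is the output of the recursive call, then $y+g'-v\in\mathcal N(10003v)$. In particular, $F_{y+g'}\le1.2F_v$. By Lemma 6, halving adds an error in $\mathcal N(6000v)$, which completes the induction.

Let $L=O(k)$ bound both $20k$ and the size returned by Peel$(\cdot,k,1/4)$. Another induction shows that $g$ has size at most $L+n2^{-J}$. For $J=\lceil\log_2n\rceil$ this is $O(k)$.

**The output.** Algorithm 1 returns $y+g$, where $g$ is the rough coreset of $u'$ if $\gamma\le10^{-5}$, and $g=0$ otherwise. Its size is $O(k/\delta^4)$. In both cases,
$$u'-g\in\mathcal N(10^5u')\subseteq\mathcal N(0.2\,\delta u).$$
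Adding the relation of Lemma 5 gives
$$|F_u-F_{y+g}|\le\gamma'(F_u+F_{y+g}),\qquad\gamma'=(1+\delta/4)\gamma.$$
So $y+g$ satisfies (1) with error
$$\frac{2\gamma'}{1-\gamma'}\le\varepsilon\cdot\frac{1+\delta/4}{1-\delta/8}\le(1+\delta)\varepsilon,$$
where we used $\gamma/(1-\gamma)=\varepsilon/2\le1/2$.

**Running time.** There are $O(\log n)$ calls to Peel and Halve. By Lemmas 5 and 6, they solve an expected number of convex programs that is polynomial in $n$ and $1/\delta$. A constraint $z\in\mathcal N(v)$ is separated by calling the checker on $\gamma v+z$ and $\gamma v-z$.

Initially, call the checker on the negative of each unit vector. This either finds a query $q_i$ with $f_i(q_i)>0$, or shows that point $i$ can be deleted. Every solution of (4) has $F_{\hat y}\le8F_{\mathbf 1}$, so $q_i$ bounds $\hat y_i$. After removing variables fixed to zero, each feasible region therefore lies in a known box. It also contains a known box, since $|z|\le\gamma v$ implies $z\in\mathcal N(v)$.

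The ellipsoid method [12, Chapter 4] finds a nearly feasible, nearly optimal solution in time polynomial in the input length and the logarithm of the inverse accuracy. Clip this solution to the bounds on its variables, multiply it by $1-\sigma$, and round it towards zero on a fine binary grid. The scaling frees a slack of $\sigma\gamma\theta F_{\mathbf 1}$ in (4), and of $31\sigma\gamma F_{\mathbf 1}$ in Algorithm 3. Changing every variable by at most $\lambda$ changes either constraint by $O(\lambda)F_{\mathbf 1}$.

Thus $\sigma$ and $\lambda$ inverse polynomial in $n/(\delta\varepsilon)$ give exact feasibility and the required accuracy. Each solution has $O(\log(n/(\delta\varepsilon)))$ bits after the binary point, relative to the current weights. The weights are rescaled $O(\log n)$ times, so all numbers have polynomial length. ∎

## Appendix F. Applications

*Proof of Corollary 7.* Scanning the $d$ queries is a checker. For the second claim, apply the algorithm of [18] to the rows of the loss matrix with weights $u/\|u\|_1$, and scale back. This gives at most $d+1$ weighted points with exactly the same cost. Passing to a subset does not increase $k^*$. Now apply Theorem 3, choosing $k$ by doubling. ∎

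*Proof of Corollary 8.* We have $F_z\ge0$ exactly when $\sum_iz_ia_i'a_i'^T$ is positive semidefinite. Symmetric Gaussian elimination decides this in polynomial time, and otherwise finds a rational $q$ with $F_z(q)<0$. Apply Theorem 3 to $u=\mathbf 1$, and substitute $q=(x,-1)$. ∎

*Proof of Corollary 9.* Sample queries from $\mathcal D$ and apply Corollary 7 to their loss matrix. Restricting the queries does not increase $k^*$.

For each $y$, the loss vectors $f(q)$ that violate (1) lie in a union of two halfspaces of $\mathbb R^n$, and every loss vector in that union violates (1). These unions have VC dimension $O(n)$. By the $\varepsilon$-net theorem [5], a sample of $O((n/\zeta)\log(2/\zeta))$ queries meets, with high probability, every such union of measure above $\zeta$. The union for our output contains no sampled query, so its measure is at most $\zeta$. ∎

*Proof of Observation 10.* Put $\rho=\delta\varepsilon/n$ and $f'_i=f_i+\rho F_{\mathbf 1}$, and denote the new costs by $F'$. A checker for $f$ gives one for $f'$. A coreset for $f$ preserves total weight up to a factor of $1+\varepsilon$, so it is also a coreset for $f'$.

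Scale any non-zero $v\ge0$ to have total weight $4n/(\delta\varepsilon)^2$, and round its entries down. Then
$$0\le F'_v-F'_{\lfloor v\rfloor}\le2F_{\mathbf 1}\le\tfrac12\delta\varepsilon F'_v .$$
A coreset of the multiset $\lfloor v\rfloor$ is therefore a $(1+\delta)\varepsilon$-coreset of $v$ for $f'$.

Apply Theorem 3 to $f'$ and $u=\mathbf 1$, with this error. The constant query shows that the output satisfies $\|y\|_1\le3n$. Passing from $F'$ back to $F$ thus changes the costs of $y$ and $\mathbf 1$ by at most $3\delta\varepsilon F_{\mathbf 1}$. ∎

*Proof of Observation 11.* For every constant $C$, it is NP-hard to distinguish set systems with an exact cover by $k$ sets from those with no cover by at most $Ck$ sets [4]; see also [1]. We may assume that each element lies in some set.

Let the queries be the elements. Let the losses be the indicators of the $N$ given sets and of all singletons. Give each of the $N$ sets weight $1/N$, and choose the singleton weights so that $F_u\equiv1$.

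An exact cover is then a $0$-coreset. Conversely, the support of any $\varepsilon$-coreset covers all elements, and each singleton in it can be replaced by a given set. Finding a coreset of size at most $Ck$ therefore distinguishes the two cases. ∎
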